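# Sharp error bounds for random projections of the distance geometry problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random projection replaces the equations of a distance geometry instance by $k$ random linear combinations. Liberti, Manca and Poirion bounded the residual of the projected solutions lying in the unit $\ell_1$ ball by $O(\sqrt{\Delta\ln n/k})$, for feasible instances with $n$ vertices and maximum degree $\Delta$. For Gaussian projectors of fixed density we prove the bound $O\big((\Delta+\sqrt\Delta\,\ln^{3/2}(e+n/k))/k^{3/2}\big)$, with high probability, in every dimension and without assuming feasibility. It follows from a finer bound expressed through the degree sequence and a partial domination number of the graph. For dense Gaussian projectors and $k\ge\ln n$, the finer bound gives the worst-case error over the ball on every graph, up to universal factors in the error and in $k$. On bipartite graphs, no other matrix does better in this sense.

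## 1 Introduction

We study how much accuracy is lost when Random Projections (RP) are used to aggregate the constraints of the Distance Geometry Problem (DGP).

A DGP instance consists of a dimension $K\ge1$ and a simple graph $G=(V,E)$ with edge weights $d_{ij}\ge0$, where $V=\{1,\dots,n\}$ and $m=|E|\ge1$. One looks for a realization $x\in\mathbb R^{n\times K}$, with rows $x_1,\dots,x_n$, such that
$$f(x)=b,\qquad\text{where } f(x)=\big(\|x_i-x_j\|_2^2\big)_{\{i,j\}\in E},\quad b=(d_{ij}^2)_{\{i,j\}\in E}.\tag{1}$$

By an RP of density $\sigma\in(0,1]$ we mean a $k\times m$ matrix $T$ with independent entries. Each entry is zero with probability $1-\sigma$, and is otherwise a centred normal variable of variance $1/(\sigma k)$.

We write $\|x\|_1=\sum_{i,h}|x_{ih}|$ and $B=\{x:\|x\|_1\le1\}$. The neighbourhood of a vertex $j$ is $\mathcal N(j)$, and the vertices are numbered so that their degrees satisfy $\Delta=\Delta_1\ge\dots\ge\Delta_n$. The letters $C,c$ denote positive universal constants, which may change between occurrences. In particular, they never depend on $K$.

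### 1.1 Earlier results about the DGP

Applications and solution methods are surveyed in [9]. Liberti, Manca and Poirion [10] introduced the projected system
$$Tf(x)=Tb.\tag{2}$$
Their Theorem 1 states that, for a feasible instance, a solution $\bar x$ of Eq. (2) satisfies
$$\|f(\bar x)-b\|_2\le\theta^2\sqrt{\Delta}\,(C\sqrt{\ln n}+2u)/\sqrt k\tag{3}$$
with probability at least $1-2e^{-u^2}$. Here $\theta$ bounds the $\ell_1$ norm of the feasible realizations, and the proof also uses $\|\bar x\|_1\le\theta$. We know of no later improvement of Eq. (3) for $k$ below the number of degrees of freedom.

### 1.2 Earlier results about RPs

Eq. (3) comes from a Gaussian width estimate, in line with the work on conic programs in [11]. The width of $f(B)$ equals that of its convex hull, so this estimate cannot exploit nonconvexity.

Algebraic methods do exploit it. Breiding et al. [4] study recovery on varieties from generic linear measurements, and Zhang and Kileel [14, 15] prove that sketches preserve norms on polynomial images. These results need at least as many rows as the dimension of the image, which is about $nK$ for rigid graphs. For low-rank matrices with effectively sparse factors, isometry properties with additive error were proved by Fornasier, Maly and Naumova [6]. They concern whole matrices and involve no graph.

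We use the Gelfand widths of Garnaev and Gluskin [8] and of Foucart, Pajor, Rauhut and Ullrich [7, Thm. 1.1]. For $\alpha\in\{1,\frac12\}$ and $N>k$, every subspace of $\mathbb R^N$ of codimension at most $k$ contains a vector $\lambda$ with
$$\sum_i|\lambda_i|^\alpha\le1,\qquad\|\lambda\|_2\ge c\min\{1,\ln(eN/k)/k\}^{1/\alpha-1/2}.\tag{4}$$
The case $\alpha=\frac12$ explains our exponent $3/2$, since the numbers $\|x_i\|_2^2$ lie in an $\ell_{1/2}$ ball. The main work is to control the inner products $\langle x_i,x_j\rangle$ along the edges, with no loss in $K$ or in logarithms.

Several of our tools are standard: the splitting into large and small entries used in compressed sensing [7], Maurey's empirical method [12], union bounds weighted by code lengths [1], and Dudley's packing argument [5].

## 2 Applying RPs to the distance equations

For integers $t\ge0$ and $s\ge1$, let
$$\Gamma_K(t)=\max_{|S|\le t}\sum_{j\in V}\min\{K,|\mathcal N(j)\cap S|\},\qquad\gamma_K(s)=\min\{t:\Gamma_K(t)>s\},$$
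with $\min\emptyset=\infty$. Thus $\gamma_1(s)$ is the least number of vertices that together have more than $s$ neighbours. Put $\omega_s(j)=\ln(e+j/s)/s$ and
$$R_s=\max_{s<j\le n}\sqrt{\Delta_j}\;\omega_s(j)^{3/2}+\frac{\sqrt{\omega_s(\Delta)}}{\gamma_K(s)},\tag{5}$$
where an empty maximum is zero. Our main result is the following.

**Theorem 1.** *Fix $G$, $K$, any $b\in\mathbb R^m$, an integer $s\ge1$, $u>0$ and $\epsilon\in(0,1)$. Suppose that $\sigma k\ge C\epsilon^{-2}(s+u)$. Then, with probability at least $1-2e^{-u}$, for all $\theta\ge0$ and all $x,y\in\theta B$, the vector $v=f(x)-f(y)-b$ satisfies*
$$\big|\,\|Tv\|_2-\|v\|_2\big|\le\epsilon\|v\|_2+C\theta^2R_s.$$

**Corollary 2.** *Let $\kappa=\sigma k\ge C$. For any DGP instance, feasible or not, with probability at least $1-2e^{-c\kappa}$ every solution $\bar x$ of Eq. (2) satisfies $\|f(\bar x)-b\|_2\le C\|\bar x\|_1^2\,\Phi_\kappa$, where*
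$$\Phi_\kappa=\sqrt\Delta\,\omega_\kappa(n)^{3/2}+\min\{1,\Delta/\kappa\}\sqrt{\omega_\kappa(\Delta)}\ \le\ C\,\frac{\sqrt\Delta\,\ln^{3/2}(e+n/\kappa)+\Delta}{\kappa^{3/2}}.$$

*Proof.* Take $y=0$, $\epsilon=\frac12$, $u=c\kappa$ and $s=\lfloor c\kappa\rfloor$. Since $\Gamma_K(t)\le t\Delta$, we have $1/\gamma_K(s)\le\min\{1,\Delta/s\}$. Hence $R_s\le C\Phi_\kappa$. □

Eq. (3) improves on the trivial bound $C\theta^2\sqrt\Delta$ only for $k\gtrsim\ln n$. In this whole range $\Phi_k\le C\sqrt\Delta\,\ln n/k$. So, at fixed density, we gain a factor of order at least $\sqrt{k/\ln n}$ on every graph, and at least $k/\ln n$ on graphs of bounded degree. We also note that $R_s=0$ for $s\ge nK$, where Theorem 1 becomes a multiplicative embedding of the kind studied in [14, 15].

Theorem 1 applies to the least-squares, or quartic, formulation as well. If $\epsilon\le\frac12$ and $\tilde x$ minimizes $\|T(f(x)-b)\|_2$ over $\theta B$, then on the event of the theorem
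$$\|f(\tilde x)-b\|_2\le\frac{1+\epsilon}{1-\epsilon}\min_{x\in\theta B}\|f(x)-b\|_2+C\theta^2R_s.$$

The proof has three parts. We first define a class of sets on which RPs act almost isometrically. We then show that the inner products on a graph with $O(s)$ vertices form such a set. Finally, we reduce an arbitrary graph to that case.

### 2.1 Reducible sets

A *code* is a function $\ell:\mathbb R^m\to[0,\infty]$ with $\sum_we^{-\ell(w)}\le1$. A set $\mathcal Y\subseteq\mathbb R^m$ is *$(s,\rho)$-reducible* if there are a code $\ell$ and a family of at most $e^s$ polynomial maps, each of degree at most two in at most $s$ variables, such that every $y\in\mathcal Y$ can be written as
$$y=F(\xi)+\mathbb EY,\qquad\mathbb E\,\ell(Y)\le s,\qquad\mathbb E\|Y\|_2^2\le\rho^2.$$
Here $F$ belongs to the family, and $Y$ is a random vector, depending on $y$, that takes finitely many values.

We use two rules.

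* The sum or difference of an $(s_1,\rho_1)$-reducible set and an $(s_2,\rho_2)$-reducible set is $(s_1+s_2,\rho_1+\rho_2)$-reducible. The code is $\ell(w)=\inf\{\ell_1(w_1)+\ell_2(w_2):w_1\pm w_2=w\}$.
* A union of $M$ sets that are $(s,\rho)$-reducible is $(s+\ln M,\rho)$-reducible. The code is $\min_i\ell_i+\ln M$.

By the second rule, when proving $(Cs,\rho)$-reducibility we may treat as fixed any object that has at most $e^{Cs}$ possible values.

**Lemma 3.** *Let $\mathcal Y$ be $(s,\rho)$-reducible, and let $b,s,u,\epsilon,k$ be as in Theorem 1. With probability at least $1-2e^{-u}$, every $v=\lambda y-b$ with $\lambda\ge0$ and $y\in\mathcal Y$ satisfies $|\,\|Tv\|_2-\|v\|_2|\le\epsilon\|v\|_2+C\lambda\rho$.*

*Proof.* Let $\kappa=\sigma k$ and $Q(w)=\|Tw\|_2^2-\|w\|_2^2$. For a unit vector $w$, the variable $\kappa\|Tw\|_2^2$ is a sum of $k$ independent copies of $Wg^2$. Here $g$ is standard normal, and $W\in[0,1]$ is independent of $g$ with mean $\sigma$. Since $\mathbb E(Wg^2)^l\le\sigma2^ll!$, Bernstein's inequality [3, Thm. 2.10] gives $\mathsf{Prob}[\,|Q(w)|>4\sqrt\tau+2\tau]\le2e^{-\kappa\tau}$. Hence, for any fixed code $\ell^*$, with probability at least $1-2e^{-u}$ all $w$ of finite length satisfy
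$$|Q(w)|\le4(\sqrt{\tau_w}+\tau_w)\|w\|_2^2,\qquad\tau_w=(\ell^*(w)+u)/\kappa.\tag{6}$$

Let $\Sigma$ be the set of normalized nonzero vectors of the form $\lambda F(\xi)-b$. We bound its covering numbers. For fixed $F$, the map $(\lambda,\xi)\mapsto\lambda F(\xi)-b$ has degree at most three in $s'=s+1$ variables. Take $M\ge2$ of its normalized values at mutual distances at least $\delta\in(0,1]$.

A random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. So some $l=s'+\lceil2\pi\delta^{-1}\ln M\rceil$ hyperplanes avoid all the points and separate all the pairs. By Warren's theorem [13], $l\ge s'$ polynomials of degree at most three in $s'$ variables have at most $(12el/s')^{s'}$ sign patterns without zeros. Therefore $M^{1/s'}\le C(1+\delta^{-1}\ln M^{1/s'})$, which gives $M\le(C/\delta)^{2s'}$. It follows that $\Sigma$ has $2^{-j}$-nets $\Sigma_j\subseteq\Sigma$ with $\ln|\Sigma_j|\le Cs(j+1)$ for all $j\ge0$.

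For $p\in\Sigma$, let $p_j$ be a nearest point in $\Sigma_j$, and let $p_{-1}=0$. The vectors $w_j^\pm=2^j(p_j-p_{j-1})\pm(p_j+p_{j-1})$ have norm at most 5, and by polarization
$$Q(p)=\sum_{j\ge0}2^{-j-2}\big(Q(w_j^+)-Q(w_j^-)\big).$$
Choose a code $\ell^*\le\ell+\ln2$ that gives every possible $w_j^\pm$ length at most $Cs(j+1)$. Then Eq. (6) yields $|Q(p)|\le C\sqrt{(s+u)/\kappa}\le\epsilon$, and so $|\,\|Tp\|_2-1|\le\epsilon$ on $\Sigma$.

Eq. (6) and the Cauchy–Schwarz inequality also give
$$\|T\,\mathbb EY\|_2\le C\big(\mathbb E(1+\tau_Y)\big)^{1/2}\big(\mathbb E\|Y\|_2^2\big)^{1/2}\le C\rho.$$
Since $v=(\lambda F(\xi)-b)+\lambda\mathbb EY$ and $\|\mathbb EY\|_2\le\rho$, the triangle inequality completes the proof. □

### 2.2 Rounding and domination

Weights $(w_p)_{p\in P}$ on a finite set are *admissible* if $w_p\ge1/s$ for all $p$ and $\sum_pe^{-2sw_p}\le s$. We have $\sum_{j\ge1}(e+j/s)^{-2}\le s/e$. So, for any ranking $\pi:P\to\{1,\dots,|P|\}$, the weights $\omega_s(\pi(p))$ are admissible, and so is the minimum of two such systems. Ties in rankings are always broken in a fixed order.

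Let $\Lambda_w=\prod_pw_p\mathbb Z$. The *rounding* of $x\in\mathbb R^P$ is the random point $X\in\Lambda_w$ with independent coordinates such that $\mathbb EX=x$ and $X_p$ is an endpoint of the lattice interval containing $x_p$. It satisfies
$$\mathbb E|X_p|=|x_p|,\qquad\mathbb EX_p^2\le x_p^2+|x_p|w_p,\qquad\mathbb EX_p^2=|x_p|w_p\ \text{ if }|x_p|<w_p.\tag{7}$$

**Lemma 4.** *Let $w$ be admissible.*

*(a) At most $e^{11s}$ points of $\Lambda_w$ have $\ell_1$ norm at most 4. For $\|x\|_1\le1$, the set $\{p:|x_p|\ge w_p\}$ has at most $s$ elements and at most $e^{11s}$ possible values.*

*(b) For every map $\psi:\Lambda_w^2\to\mathbb R^m$ there is a code such that $\mathbb E\,\ell(\psi(X,Z))\le10s$ for all random $X,Z\in\Lambda_w$ with $\mathbb E\|X\|_1\le1$ and $\mathbb E\|Z\|_1\le1$.*

*Proof.* Summing geometric series, we get
$$\sum_{X\in\Lambda_w}e^{-2s\|X\|_1}\le\prod_p(1+3e^{-2sw_p})\le e^{3s}.$$
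This proves the first claim of (a). The second follows because the restriction of $w$ to the set in question is a lattice point of norm at most 1. For (b), let $\ell(y)$ be the infimum of $2s(\|X\|_1+\|Z\|_1)+6s$ over $\psi^{-1}(y)$. □

We write
$$q(x)=(\langle x_i,x_j\rangle)_{\{i,j\}\in E},\qquad\mu_{jh}(x)=\sum_{i\in\mathcal N(j)}|x_{ih}|.$$
If $U$ is a set of rows or of entries, $x_U$ agrees with $x$ on $U$ and vanishes elsewhere.

**Lemma 5.** *Suppose that $t\ge1$ and $\Gamma_K(t)\le s$.*

*(a) For each $S\subseteq V$ with $|S|\le t$, all vectors $q(x)-q(x_{V\setminus S})$ lie in the image of one map of degree at most two in at most $4s$ variables.*

*(b) If $x\in B$ and $\|x_i\|_1\le1/t$ for all $i$, then $\sum_{j,h}\min\{1,t\mu_{jh}(x)\}\le4s$. For $K=1$ the condition on the rows can be dropped.*

*Proof.* (a) We must parametrize $\langle x_i,x_j\rangle$ on the edges with $i\in S$. Let $J$ be the set of vertices with at least $K$ neighbours in $S$. Then $K|J|\le s$, and at most $s$ of these edges have $j\notin J$. We give each of the latter its own variable. The remaining edges join $S$ to $J$.

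If $K|S|\le s$, we use the entries of the rows in $S\cup J$ as further variables. Otherwise $|J|\le s/K<|S|\le t$, and we repeat the argument with $J$ in place of $S$. The set $I$ of vertices with at least $K$ neighbours in $J$ satisfies $K|I|\le s$, and at most $s$ edges have $j\in J$ and $i\notin I$. We use one variable for each of those edges, together with the entries of the rows in $I\cup J$.

(b) Independently, give each vertex $i$ the colour $h$ with probability $t|x_{ih}|$, and leave it uncoloured with the remaining probability. The set $S$ of coloured vertices has $\mathbb E|S|\le t$. Count the pairs $(j,h)$ such that $j$ has a neighbour of colour $h$. Their number is at most $\Gamma_K(|S|)\le s\lceil|S|/t\rceil$, because $\Gamma_K$ is subadditive, so its mean is at most $2s$. Each pair is counted with probability at least $1-e^{-t\mu_{jh}}\ge\frac12\min\{1,t\mu_{jh}\}$, which proves the bound. For $K=1$, truncating $|x_i|$ at $1/t$ does not change the sum. □

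### 2.3 Graphs with few vertices

**Lemma 6.** *If $n\le s$, $t\ge1$ and $\Gamma_K(t)\le s$, then $q(B)$ is $(Cs,\,C/(t\sqrt s))$-reducible.*

*Proof.* If $t>s$, apply Lemma 5(a) with $S=V$. Otherwise let $D=\lceil s/t\rceil\le2s/t$ and $\eta=\ln(e+D^3)/s$. The constant weight $\eta$ is admissible on any set of at most $sD^3$ elements, and
$$\eta\le C/t,\qquad\eta^2\le C/(ts).\tag{8}$$

*Step 1: removing large rows.* There are at most $2^s$ subsets of $V$. By Lemma 5(a), setting at most $t$ rows of $x$ to zero therefore changes $q(x)$ by an element of a fixed $(Cs,0)$-reducible set. So we may assume $\|x_i\|_1\le1/t$ for all $i$.

*Step 2: reducing to $K\le D^3$.* Suppose $K>D^3$. Split $V$ into $D$ groups of at most $t$ vertices, and let $J$ contain the vertices having at least $K$ neighbours in some group. Then $|J|\le Ds/K\le t$, and the degrees of the vertices outside $J$ sum to at most $Ds$. As in Step 1, we set the rows in $J$ to zero. The set $E'$ of edges that avoid $J$ has $|E'|\le Ds$.

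Assign the columns of $x$ independently and uniformly to $D^3$ classes, and add up the columns in each class. This gives $x^*\in\mathbb R^{n\times D^3}$ with $\|x_i^*\|_1\le\|x_i\|_1$ and
$$\mathbb E\,|\langle x_i^*,x_j^*\rangle-\langle x_i,x_j\rangle|\le\|x_i\|_1\|x_j\|_1/D^3.$$
The vector $q(x)-q(x^*)$ is supported on $E'$. For some assignment its $\ell_1$ norm is at most $Ds/(t^2D^3)\le1/(tD)$.

The unit $\ell_1$ ball of $\mathbb R^{E'}$ is $(Cs,\sqrt\eta)$-reducible, by Lemma 4 and Eq. (7): use the coordinates of size at least $\eta$ as variables, and round the others. Since $\sqrt\eta/(tD)\le C/(t\sqrt s)$, we may replace $x$ by $x^*$. The hypothesis on $\Gamma$ is preserved, as $\Gamma_{D^3}\le\Gamma_K$.

*Step 3: ranking the entries.* The set of entries $P=V\times\{1,\dots,K\}$ now has at most $sD^3$ elements. Let $\hat x$ be the rounding of $x$ with constant weight $\eta$, and put $\mu_p=\mu_p(x)$ and $\hat\mu_p=\mu_p(\hat x)$. By Eq. (7), $\hat\mu_p$ has mean $\mu_p$ and variance at most $\eta\mu_p$. From $\mu_p(\mu_p-2\hat\mu_p)\le(\mu_p-\hat\mu_p)^2$ we get $\mathbb E(\mu_p-2\hat\mu_p)_+\le\eta$.

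By Lemma 5(b) and concavity, $\mathbb E\sum_p\min\{1,t\hat\mu_p\}\le4s$. Markov's inequality thus provides an outcome with
$$\|\hat x\|_1\le4,\qquad\sum_p\min\{1,t\hat\mu_p\}\le16s,\qquad\sum_p|x_p|(\mu_p-2\hat\mu_p)_+\le4\eta.$$
By Lemma 4(a), we may treat this $\hat x$ as fixed.

Let $\pi$ rank $P$ by decreasing $\hat\mu_p$, and put
$$w_p=\omega_s(\pi(p))\le\eta,\qquad U=\{p:\pi(p)\le16s\text{ or }|x_p|\ge w_p\},\qquad z=x-x_U.$$
We may treat $U$ as fixed too, and $|U|\le17s$. For $p\notin U$ we have $\hat\mu_p\le16s/(t\pi(p))$, so $w_p\hat\mu_p\le C/(ts)$. With Eq. (8), this gives
$$\sum_p|z_p|w_p\mu_p\le2\sum_p|z_p|w_p\hat\mu_p+4\eta^2\le C/(ts).\tag{9}$$

*Step 4: rounding the remainder.* The vector $q(x_U)$ is quadratic in at most $17s$ variables. Let $X$ and $Z$ be independent roundings of $(x+x_U)/2$ and $z$ with weights $w$. Then
$$q(x)-q(x_U)=\mathbb EY,\qquad Y_{ij}=\langle X_i,Z_j\rangle+\langle X_j,Z_i\rangle.$$
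We have $\langle X_i,Z_j\rangle^2\le\|X_i\|_1\sum_h|X_{ih}|Z_{jh}^2$. Moreover, $\mathbb E(\|X_i\|_1|X_{ih}|)\le|x_{ih}|(1/t+\eta)$ by Eq. (7) and Step 1. Hence Eqs. (7)–(9) yield
$$\mathbb E\|Y\|_2^2\le2(1/t+\eta)\sum_p|z_p|w_p\mu_p\le C/(t^2s).$$
Lemma 4(b) supplies the code. □

### 2.4 Arbitrary graphs

Let $\beta(x,z)=(\langle x_i-x_j,z_i-z_j\rangle)_{\{i,j\}\in E}$, so that
$$f(x+z)-f(x-z)=4\beta(x,z).\tag{10}$$

*Proof of Theorem 1.* We show that $f(B)$ is $(Cs,CR_s)$-reducible. Lemma 3, applied to $f(B)-f(B)$ with $\lambda=\theta^2$, then gives the theorem.

Write $\gamma=\gamma_K(s)$. If $\gamma=\infty$, then $\Gamma_K(n)\le s$, and at most $s$ vertices are not isolated. Since $f(x)_{ij}=\|x_i\|_2^2+\|x_j\|_2^2-2q(x)_{ij}$, Lemma 5(a) with $S=V$ shows that $f(B)$ is $(5s,0)$-reducible. From now on $\gamma<\infty$, and we let $t=\max\{1,\gamma-1\}\ge\gamma/2$.

*Selecting $O(s)$ vertices.* For $x\in B$, let $a_i=\|x_i\|_1$ and $\hat a_i=\omega_s(i)\lfloor a_i/\omega_s(i)\rfloor$. By Lemma 4(a), we may treat $\hat a$ as fixed. Let $\pi$ rank the vertices by decreasing $\mu_j=\sum_{i\in\mathcal N(j)}\hat a_i$. We claim that
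$$\mu_j^2\,\omega_s(\pi(j))\le C\omega_s(\Delta)/\gamma^2\le CR_s^2\qquad\text{whenever }\pi(j)>4s.\tag{11}$$
If $\gamma\ge2$, then $\Gamma_1(t)\le s$, and Lemma 5(b) gives $\mu_j\le4s/(t\pi(j))$. The left-hand side is then at most $C/(t^2s)$. If $\gamma=1$, we use $\mu_j\le\min\{1,\Delta/\pi(j)\}$, which holds because $\|\hat a\|_1\le1$. Since $\omega_s(l)$ increases and $\omega_s(l)/l$ decreases with $l$, the left-hand side is at most $\omega_s(\Delta)$. This proves Eq. (11).

Put
$$w_j=\min\{\omega_s(j),\omega_s(\pi(j))\},\qquad U=\{j: j\le s\ \text{ or }\ \pi(j)\le4s\ \text{ or }\ a_j\ge w_j\}.$$
The weights $w$ are admissible, so $|U|\le6s$ and we may treat $U$ as fixed.

*The selected vertices.* The vector $f(x_U)+2q(x_U)$ is linear in the at most $6s$ numbers $\|x_i\|_2^2$ with $i\in U$. Lemma 6 applies to the induced graph $G[U]$ with parameters $6s$ and $t$. Indeed, if $\gamma\ge2$ then $\Gamma_K(t)\le s$ already in $G$, and if $\gamma=1$ then $\Gamma_K(1)\le|U|$ in $G[U]$. Since $1/(t\sqrt s)\le2R_s$, the vectors $f(x_U)$ form a $(Cs,CR_s)$-reducible set.

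*The remainder.* Let $x'=(x+x_U)/2$ and $z=x-x_U$, and let $\zeta$ be uniform in $\{\pm1\}^K$. The $i$-th coordinates of $x'\zeta$ and $z\zeta$ are at most $a_i$ in absolute value. Given $\zeta$, let $X,Z\in\mathbb R^n$ be independent roundings of these two vectors with weights $w$. Then
$$f(x)-f(x_U)=2\beta(x',z)=2\,\mathbb E\beta(X,Z).$$
Lemma 4(b) supplies the code, so it remains to bound the second moment. We have $(X_i-X_j)^2(Z_i-Z_j)^2\le4(X_i^2+X_j^2)(Z_i^2+Z_j^2)$. Applying Eq. (7) conditionally on $\zeta$, we obtain
$$\mathbb E\|\beta(X,Z)\|_2^2\le4\sum_{j\notin U}a_jw_j\Big(2\Delta_jw_j^2+\sum_{i\in\mathcal N(j)}(a_i^2+a_iw_i)\Big).$$
We split the sum into three parts and use $\sum_ja_j\le1$ in each.

* The terms $2\Delta_ja_jw_j^3$ total at most $2R_s^2$, because $j\notin U$ implies $j>s$.
* If $a_i\ge\omega_s(i)$, then $a_i^2+a_iw_i\le2a_i^2\le8\hat a_i^2$. These terms total at most $8\sum_{j\notin U}a_jw_j\mu_j^2\le CR_s^2$, by Eq. (11).
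* If $a_i<\omega_s(i)$, let $l=\max\{i,j\}>s$. As $a_j<\omega_s(j)$ also holds, the term is at most $2a_ia_j\omega_s(i)\omega_s(j)\le2a_l\omega_s(l)^3$. Each $l$ arises from at most $2\Delta_l$ ordered pairs, so these terms total at most $4R_s^2$.

Thus $\mathbb E\|\beta(X,Z)\|_2^2\le CR_s^2$, as required. □

## 3 Optimality assessment

The worst-case error of a matrix $T$ on $G$, in dimension $K$, is
$$\mathsf{err}(T)=\max\{\|f(x)-f(y)\|_2:\ x,y\in B,\ Tf(x)=Tf(y)\}.$$
For $\sigma=1$ and $k\ge C$, Theorem 1 with $b=0$ gives $\mathsf{err}(T)\le CR_{\lfloor ck\rfloor}$ with probability at least $1-2e^{-ck}$. The next result is a converse.

**Theorem 7.** *There is a universal integer $C_0$ with the following property. For every $G$ and $K$, every $k\ge\ln n$ and $\sigma=1$,*
$$\mathsf{Prob}\big[\mathsf{err}(T)\ge cR_{C_0k}\big]\ge1-2e^{-k}.$$
*If $G$ is bipartite and $k\ge\ln n$, then $\mathsf{err}(T)\ge cR_{C_0k}$ for every real $k\times m$ matrix $T$.*

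*Proof.* Let $s=C_0k$ with $C_0\ge400$. Since $k\ge\ln n$, we have $\omega_s(n)\le1$, so the truncation at 1 in Eq. (4) causes no loss. We treat the two terms of Eq. (5) separately.

*The domination term.* This part holds for every $G$ and $T$. Suppose $\gamma=\gamma_K(s)<\infty$, and let $S$ attain $\Gamma_K(\gamma)\ge\max\{s,\Delta\}$. Independently, leave each vertex of $S$ uncoloured with probability $\frac12$, and otherwise give it a uniform colour in $\{1,\dots,K\}$. Vertices outside $S$ are uncoloured. Let $P$ be the set of pairs $(j,h)$ such that $j$ is uncoloured and has a neighbour of colour $h$. Then
$$\mathbb E|P|\ge\frac K2\sum_j\big(1-e^{-|\mathcal N(j)\cap S|/(2K)}\big)\ge\Gamma_K(\gamma)/8.$$
Fix a colouring with $|P|\ge\max\{s,\Delta\}/8$. Set $v_{ih}=1/(2\gamma)$ if $i$ has colour $h$, and $v_{ih}=0$ otherwise.

Let $z$ be supported on $P$. Each $(j,h)\in P$ provides a different edge on which $\beta(v,z)$ equals $-z_{jh}/(2\gamma)$. Hence $\|\beta(v,z)\|_2\ge\|z\|_2/(2\gamma)$. The condition $T\beta(v,z)=0$ consists of $k$ linear equations in $z$. By Eq. (4), it has a solution with $\|z\|_1\le\frac12$ and $\|z\|_2\ge c\sqrt{\omega_s(\Delta)}$. By Eq. (10), the points $v\pm z\in B$ show that $\mathsf{err}(T)\ge c\sqrt{\omega_s(\Delta)}/\gamma$.

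*The degree term for bipartite graphs.* We may assume that the maximum in Eq. (5) is positive. Let $N>s$ attain it. We use only the first coordinate of $\mathbb R^K$.

If $G$ is bipartite, then $\{1,\dots,N\}$ contains an independent set $I$ with $|I|\ge N/2$. For $x$ supported on $I$ we have $f(x)=\sum_ix_i^2\chi_i$, where $\chi_i$ is the indicator vector of the edges at $i$. These vectors have disjoint supports. Take $\lambda$ from Eq. (4) with $\alpha=\frac12$ and $\sum_i\lambda_iT\chi_i=0$. The points $x=\sqrt{\lambda_+}$ and $y=\sqrt{\lambda_-}$ give $\mathsf{err}(T)\ge c\sqrt{\Delta_N}\,\omega_s(N)^{3/2}$.

*The degree term for general graphs.* We use a nearly independent set and then cancel the effect of its internal edges. Let $\nu=\sqrt{k/N}\le1/20$. Select each $i\le N$ independently with probability $\nu$, and discard it if more than $2\nu\Delta_i$ of its neighbours were selected. By Markov's inequality, each $i$ survives with probability at least $\nu/2$.

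So there is a set $I\subseteq\{1,\dots,N\}$ with $|I|\ge\sqrt{Nk}/2$ in which each $i$ has at most $2\nu\Delta_i$ neighbours. It has $\Delta_i'\ge\Delta_i/2$ neighbours outside $I$. Split $I$ into $I_1$ and $I_2$, with $|I_2|=5k$ and $|I_1|\ge\sqrt{Nk}/4$.

Rescale $T$ to have standard normal entries, and let a superscript $\circ$ denote restriction to the edges inside $I$. For $v,z$ supported on $I$,
$$T\beta(v,z)=\sum_{i\in I}\sqrt{\Delta_i'}\,v_iz_i\,g_i+T^\circ\beta^\circ(v,z),\tag{12}$$
where the $g_i\in\mathbb R^k$ are independent standard Gaussian vectors, independent of $T^\circ$.

By Eq. (4), scaling down if necessary, we can choose $\lambda\in\mathbb R^{I_1}$ as a measurable function of $(g_i)_{i\in I_1}$ so that
$$\sum_i\sqrt{\Delta_i'}\,\lambda_ig_i=0,\qquad\sum_i\sqrt{|\lambda_i|}\le1,\qquad\sum_i\Delta_i\lambda_i^2=\rho^2:=c\,\Delta_N\,\omega_s(N)^3.$$
On $I_1$, put $v_i=\sqrt{|\lambda_i|}$ and $z_i^1=\operatorname{sign}(\lambda_i)v_i$. On $I_2$, put $v_i=k^{-1}\sqrt{\Delta_N/\Delta_i'}$ and $z_i^1=0$. Then $\|v\|_1,\|z^1\|_1\le C$, and
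$$\|\beta^\circ(v,z^1)\|_2^2\le16\nu\sum_{i\in I}\Delta_iv_i^4\le C\nu\,(\rho^2+\Delta_N/k^3)\le C\Delta_N/k^3,$$
because $\nu\ln^3(e+N/k)\le C$. The vectors $v,z^1$ are independent of $T^\circ$. Hence $r=T\beta(v,z^1)=T^\circ\beta^\circ(v,z^1)$ satisfies $\|r\|_2\le C\sqrt{\Delta_N}/k$ with probability at least $1-e^{-k}$.

By Eq. (12), the map $z\mapsto T\beta(v,z)$ on $\mathbb R^{I_2}$ has matrix $(\sqrt{\Delta_N}/k)(H+H')$. Here $H=(g_i)_{i\in I_2}$ is a standard Gaussian $k\times5k$ matrix, independent of $(H',r)$. Condition on $(H',r)$, and rotate $\mathbb R^k$ so that $r=\|r\|_2e_1$.

Let $\xi$ be the component of the first row of $H+H'$ orthogonal to the other rows, so that $(H+H')\xi=\|\xi\|_2^2e_1$. Given the other rows, $\xi$ is a shifted standard Gaussian vector in dimension at least $4k$. Therefore
$$\mathsf{Prob}[\|\xi\|_2^2\le k]\le e^k\,\mathbb Ee^{-\|\xi\|_2^2}\le e^k3^{-2k}\le e^{-k}.$$
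Outside the two exceptional events, the vector $z^2=-k\|r\|_2\,\xi/(\sqrt{\Delta_N}\|\xi\|_2^2)$ satisfies $T\beta(v,z^2)=-r$ and $\|z^2\|_1\le\sqrt{5k}\,\|z^2\|_2\le C$.

For $z=z^1+z^2$ we now have $T\beta(v,z)=0$. The edges from $I_1$ to $V\setminus I$ give $\|\beta(v,z)\|_2^2\ge\rho^2/2$. The points $(v\pm z)/C\in B$ thus show that $\mathsf{err}(T)\ge c\rho$. □

The degree sequence alone does not determine the error. Let $K=1$ and $4\Delta\le s\le\Delta^2$. The union of $\Delta+1$ disjoint stars with $\Delta$ leaves each has $R_s\asymp\Delta s^{-3/2}$. A clique on $\Delta+1$ vertices, together with a perfect matching on $\Delta(\Delta+1)$ further vertices, has the same degrees. It has $\gamma_1(s)\ge s/2$, and hence $R_s\asymp s^{-3/2}\ln^{3/2}(e+n/s)$.

In Theorem 7 the instance $b=f(y)$ may depend on $T$. Eq. (3) concerns an instance fixed in advance. We close by showing that Corollary 2 is optimal in that setting too, as a function of $n$, $\Delta$ and $k$.

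**Proposition 8.** *Let $\sigma=1$, $K\ge1$, $\ln n\le k\le cn$ and $1\le\Delta\le n/2$. There are a graph with $n$ vertices and maximum degree $\Delta$, and a point $y\in B$, with the following property. With probability at least $1-2e^{-k}$, some $x\in B$ satisfies $Tf(x)=Tf(y)$ and $\|f(x)-f(y)\|_2\ge c\,\Phi_k$.*

*Proof.* We give one instance on the line for each term of $\Phi_k$, and use the one whose term is larger. Unused vertices are isolated and placed at the origin.

*The second term.* Take $t=\lceil2k/\Delta\rceil$ disjoint stars with $\Delta$ leaves each. Let $y$ place the centres at $1/(2t)$ and the leaves at 0. There is a vector $\lambda\in\ker T$ with
$$\|\lambda\|_1\le\frac1{4t},\qquad\|\lambda\|_\infty\le\frac1{4t^2},\qquad\|\lambda\|_2\ge c\min\{1,\Delta/k\}\sqrt{\omega_k(\Delta)}.$$
For $t=1$ this follows from Eq. (4). For $t>1$ we have $2k\le m\le4k$, and we take a vertex of the polytope $\{\lambda\in\ker T:\|\lambda\|_\infty\le1/(4tm)\}$. At least $m-k\ge k$ of its coordinates have absolute value $1/(4tm)$, which gives the claim.

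Now move the leaf of each edge $\{i,j\}$ to $1/(2t)-\sqrt{1/(4t^2)+\lambda_{ij}}$. This number is at most $2t|\lambda_{ij}|$ in absolute value. The resulting $x$ lies in $B$, and $f(x)-f(y)=\lambda$.

*The first term.* Take a $\Delta$-regular bipartite graph with sides of size $\lfloor n/2\rfloor$. For $x$ supported on the first side, $Tf(x)=\sqrt{\Delta/k}\,\sum_ix_i^2g_i$, with independent standard Gaussian vectors $g_i$. Let $L=\ln(n/k)\le k$, which is large because $k\le cn$, and let $M=\lceil k/L\rceil$. Let $y$ equal $1/M$ on $M$ vertices of the first side and 0 elsewhere, and put $r=\sum_iy_i^2g_i$. The other vertices of this side form a set $I$ with $|I|\ge n/4$.

Since $n\le e^k$, with probability at least $1-e^{-k}$ we have $\|r\|_2\le C\sqrt k\,M^{-3/2}$ and $\|g_i\|_2\le C\sqrt k$ for all $i$.

We use the $\varepsilon$-net theorem [2] for half-spaces in $\mathbb R^k$. It states that $Ck\delta^{-1}\ln(2/\delta)$ independent samples meet every half-space of measure at least $\delta$, with probability at least $1-e^{-k}$. Take $\delta=e^{-L/2}$. Then the points $(g_i)_{i\in I}$ meet every half-space at distance $\sqrt L/2$ from the origin. Their convex hull therefore contains the ball of radius $\sqrt L/2$.

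By sampling from a convex combination, each point of this ball lies within $\sqrt L/4$ of an average of $CM$ of the vectors $g_i$, $i\in I$. Iterating on the error, we write $r=(2\|r\|_2/\sqrt L)\sum_{l\ge0}2^{-l}\bar g_l$, where each $\bar g_l$ is such an average. Thus $r=\sum_{i\in I}\lambda_ig_i$ with $\lambda\ge0$ and
$$\sum_i\sqrt{\lambda_i}\le C\big(M\|r\|_2/\sqrt L\big)^{1/2}\le C.$$
The point $x=\sqrt\lambda$ satisfies $Tf(x)=Tf(y)$. Its support is disjoint from that of $y$, so
$$\|f(x)-f(y)\|_2\ge\sqrt\Delta\,M^{-3/2}\ge c\sqrt\Delta\,\omega_k(n)^{3/2}.$$
Dividing $x$ and $y$ by a universal constant places both in $B$. □

Like Eq. (3), our results bound the error of solutions of the projected problem. They do not provide an efficient method for computing such solutions.
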